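\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\np}{\ensuremath{\mathcal{NP}}}
\DeclareMathOperator{\spn}{span}

\title[Sums of submodular ratios over a matroid]{Sums of ratios that are submodular over a matroid:\\ the approximation threshold is $1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Han, G\'omez and Prokopyev characterized the ratios of linear 0--1 functions that are submodular over a given feasible region. We determine the best approximation factor that their condition yields under a matroid constraint. If every ratio is submodular over the independent sets, but not necessarily monotone, then maximizing the sum of the ratios within a factor $1/4+\varepsilon$ is \np-hard, even for partition matroids. Conversely, for every matroid, a polynomial-time randomized rounding of a linear program attains the factor $1/4$ in expectation. The same threshold holds for matroid-constrained mixed logit assortment optimization when each segment's revenue is submodular over the feasible assortments and preference weights may be zero. It rises to $1-1/\ee$ when all preference weights are positive.
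\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$. The subject of this paper is the fractional 0--1 program
\begin{equation}\label{eq:main}
\OPT=\max_{S\in\F}\ \sum_{k\in M}h_k(S),\qquad\text{where}\quad
h_k(S)=\frac{\sum_{i\in S}a_{ki}}{b_{k0}+\sum_{i\in S}b_{ki}},
\end{equation}
with rational data, under three assumptions.

\smallskip
\textbf{A1:} $b_{k0}>0$ and $a_{ki},b_{ki}\ge0$, with $a_{ki}=0$ whenever $b_{ki}=0$.

\textbf{A2:} $\F\subseteq 2^N$ is the family of independent sets of a matroid, given by an independence oracle.

\textbf{A3:} Each $h_k$ is \emph{submodular over $\F$}. That is, $h_k(S\cup\{i\})-h_k(S)\ge h_k(T\cup\{i\})-h_k(T)$ whenever $S\subseteq T$, $i\notin T$ and $T\cup\{i\}\in\F$.
\smallskip

A basic case of \textbf{A2} is the \emph{multiple-choice constraint}. Here $N$ is partitioned into blocks, and a feasible set takes at most one element from each block.

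Programs of the form \eqref{eq:main} arise in assortment planning, facility location and elsewhere; see the survey \cite{BGP}. Without \textbf{A3}, they are \np-hard to approximate within any constant factor \cite{DGZ}. For assortment problems, guarantees that depend on the data are given in \cite{BJ,PM}. Han, G\'omez and Prokopyev \cite{HGP} characterized the ratios that satisfy \textbf{A3} and proposed this property as a source of constant-factor guarantees. They point to the factors $1/2$ and $1-1/\ee$ that are known for monotone submodular objectives, and they show that a submodular ratio is close to being monotone. They do not determine which factor follows from \textbf{A3} alone.

The general theory of submodular maximization does not determine it either. For nonnegative functions that are submodular over all of $2^N$, the optimal factor under a matroid constraint was recently characterized in the value oracle model \cite{CGLSZ}. It lies between $0.464$ \cite{AD} and $0.471$ \cite{AL,FK}. The algorithms rely on submodularity and nonnegativity at infeasible sets, and a ratio satisfying \textbf{A3} need not have an extension with both properties (Example~\ref{ex:ext}). The oracle lower bounds do not apply to explicitly given ratios. Under a multiple-choice constraint, \textbf{A3} is the \emph{submodularity in every orthant} of Ward and \v{Z}ivn\'y \cite{WZ}, whose guarantees decay with the block size unless a form of monotonicity is assumed. To our knowledge, the best hardness bound available under \textbf{A1}--\textbf{A3} is $1-1/\ee$, which is inherited from maximum coverage \cite{Feige}.

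\smallskip
\textbf{Contributions and outline.} We show that the approximation threshold of \eqref{eq:main} under \textbf{A1}--\textbf{A3} is exactly $1/4$, unless \np\ has randomized polynomial-time algorithms. Section~\ref{sec:prelim} collects the results that we use.

In Section~\ref{sec:hard} we prove that any constant factor above $1/4$ is \np-hard to achieve, already for a multiple-choice constraint (Theorem~\ref{thm:hard}). Thus, although each ratio is nearly monotone, their sum is harder to approximate than an arbitrary nonnegative function that is submodular over $2^N$.

In Section~\ref{sec:alg} we prove that this bound is tight for the class of all matroids, by giving a randomized algorithm with expected value at least $\OPT/4$ (Theorem~\ref{thm:alg}). This is the more difficult direction. We bound each ratio from above by the minimum of three explicit affine functions, and show that rounding recovers a quarter of this bound.

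In Section~\ref{sec:app} we turn to mixed logit assortment optimization under \textbf{A2} and \textbf{A3}. The threshold is again $1/4$ if customers may ignore some products, and it is $1-1/\ee$ if all preference weights are positive. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We write $S+i$ for $S\cup\{i\}$, $h(i)$ for $h(\{i\})$, and $z^+$ for $\max\{z,0\}$. For $w,x\in\mathbb{R}^N$ let $w(x)=\sum_i w_ix_i$. We identify a set $S$ with its indicator vector $\one_S$, so that $w(S)=\sum_{i\in S}w_i$.

When a single ratio is discussed, we omit the index $k$. Elements with $b_i=0$ do not affect the ratio and are left out. We put $r_i=a_i/b_i$ and $B_S=b_0+b(S)$. For $i\notin S$,
\begin{equation}\label{eq:avg}
h(S+i)-r_i=\frac{B_S}{B_S+b_i}\,\bigl(h(S)-r_i\bigr),
\end{equation}
so $h(S+i)$ lies between $h(S)$ and $r_i$. Since denominators grow with the set, every ratio is \emph{subadditive}: $h(S\cup T)\le h(S)+h(T)$ for disjoint $S$ and $T$.

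\smallskip
\textbf{Submodular ratios.} Our starting point is the following characterization.

\begin{proposition}[{\cite[Theorem 1]{HGP}}]\label{prop:HGP}
Let $b_0>0$, $a_i\ge0$ and $b_i>0$ for all $i$, and let $\F$ be downward closed. Then $h$ is submodular over $\F$ if and only if
\begin{equation}\label{eq:HGP}
h(S+i)+h(S+j)\le r_i+r_j
\end{equation}
for all $S$ and all distinct $i,j\notin S$ with $S+i+j\in\F$.
\end{proposition}

By \eqref{eq:avg}, inequality \eqref{eq:HGP} is equivalent to
\begin{equation}\label{eq:HGP2}
\frac{h(S)-r_i}{B_S+b_i}+\frac{h(S)-r_j}{B_S+b_j}\le0 .
\end{equation}
In particular, it implies
\begin{equation}\label{eq:max}
h(S)\le\max\{r_i,r_j\}.
\end{equation}

\begin{example}\label{ex:ext}
Let $h(x)=4x_1/(1+x_1+6x_2+6x_3)$, and let $\F$ be given by $x_2+x_3\le1$. Feasible sets have at most two elements, so subadditivity shows that $h$ is submodular over $\F$. A submodular function on $2^N$ that agrees with $h$ on $\F$ has value at most $h(\{1,2\})+h(\{1,3\})-h(1)=-1$ at $N$. Hence no such function is nonnegative.\qed
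\end{example}

\textbf{Matroids and rounding.} We assume that all singletons are feasible, since other elements can be deleted. We write $\spn(S)$ for the matroid closure of $S$, and $\Pol$ for the convex hull of $\{\one_S:S\in\F\}$. Linear programs over $\Pol$ with additional explicit variables and constraints can be solved in polynomial time \cite{GLS}.

\begin{proposition}[Swap rounding \cite{CVZ}]\label{prop:swap}
Given $x\in\Pol$, one can sample in polynomial time a set $S\in\F$ such that $\E[\one_S]=x$ and $\E[\Phi(S)]\ge\Phi(x)$ for every multilinear polynomial $\Phi$ whose mixed second derivatives are nonpositive on $\Pol$.
\end{proposition}

This is usually stated for multilinear extensions of submodular functions, and the same proof gives the form above. After adding dummy elements, $x$ is the projection of a point in a base polytope. Swap rounding moves this point to a vertex by a martingale that stays in the polytope. Each step follows a direction $\one_{\{i\}}-\one_{\{j\}}$ that is fixed before the coin is tossed \cite[Section 3]{CVZ}. On $\Pol$, the function $\Phi$ is convex along the projection of every such direction, so Jensen's inequality applies at each step.

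\smallskip
\textbf{Label cover.} An instance consists of a bipartite graph with sides $U$ and $V$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u_e,v_e)$. A labeling $\ell:U\cup V\to\Sigma$ \emph{satisfies} $e$ if $\pi_e(\ell(v_e))=\ell(u_e)$.

\begin{proposition}[\cite{ALMSS,Raz}]\label{prop:LC}
For every $\delta>0$ there is an alphabet $\Sigma$ for which it is \np-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a $\delta$ fraction of the edges.
\end{proposition}

\section{A lower bound for sums of submodular ratios}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Let $0<\varepsilon<1/4$. Among instances of \eqref{eq:main} that satisfy \textbf{A1}--\textbf{A3} and have a multiple-choice constraint, it is \np-hard to distinguish $\OPT\ge1-\varepsilon$ from $\OPT\le1/4+\varepsilon$. This remains true under either one of the following restrictions:
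\begin{enumerate}
\item[(i)] all coefficients $a_{ki}$ and $b_{ki}$ are positive;
\item[(ii)] $a_{ki}=p_k\rho_ib_{ki}$ for some positive numbers $p_k$ and $\rho_i$, and the number of variables in each ratio is bounded by a function of $\varepsilon$.
\end{enumerate}
\end{theorem}

Restriction (i) places the instances in the setting of \cite{HGP}, and restriction (ii) makes them assortment problems.

The reduction builds on Example~\ref{ex:ext}. Many elements may each cancel the value of a ratio, provided that they lie in one block. To obtain (ii), the cancelling elements must have smaller $\rho_i$ than the elements they cancel. We therefore need an acyclic digraph all of whose directed cuts contain at most about a quarter of the arcs. Such digraphs are known \cite{ABGLS}. We include a short weighted construction of the multiscale kind used in \cite{CMM}.

Let $D$ be a positive integer and let $\Lambda=\{0,\dots,2^D-1\}$ be a set of \emph{levels}, written as $D$-bit strings. Choose $d\in\{0,\dots,D-1\}$ uniformly, and then a uniform string $z$ of length $d$. Independently choose a uniform level $\lambda$ with prefix $z1$ and a uniform level $\lambda'$ with prefix $z0$. Note that $\lambda>\lambda'$.

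\begin{lemma}\label{lem:levels}
Every $\phi:\Lambda\to[0,1]$ satisfies $\E[\phi(\lambda)(1-\phi(\lambda'))]\le1/4+1/\sqrt D$.
\end{lemma}

\begin{proof}
Let $\phi_z$ be the average of $\phi$ over the levels with prefix $z$. Let $\Delta_z=\phi_{z1}-\phi_z=\phi_z-\phi_{z0}$, so that $|\Delta_z|\le1/2$. Given $z$, the expectation equals
\[
(\phi_z+\Delta_z)(1-\phi_z+\Delta_z)\le\bigl(\tfrac12+\Delta_z\bigr)^2\le\tfrac14+\tfrac32|\Delta_z| .
\]
We also have $\Delta_z^2=\frac12(\phi_{z0}^2+\phi_{z1}^2)-\phi_z^2$. Hence the sum over $d$ of $\E[\Delta_z^2\mid d]$ telescopes to the variance of $\phi$, which is at most $1/4$. It follows that $\E|\Delta_z|\le1/(2\sqrt D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume that $\varepsilon$ is rational. Take a label cover instance from Proposition~\ref{prop:LC} with $\delta=\varepsilon/3$, and let $D=\lceil9/\varepsilon^2\rceil$. The ground set is $N=V\times\Lambda\times\Sigma$. There is one block $\{v\}\times\{\lambda\}\times\Sigma$ for each pair $(v,\lambda)$. A feasible set either gives a block one label or leaves it empty.

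A \emph{test} is a tuple $\omega=(e,e',\lambda,\lambda')$, drawn as follows. The edge $e$ is uniform, and $e'$ is uniform among the edges with $u_{e'}=u_e$. The pair $(\lambda,\lambda')$ is drawn independently as above. Let $M$ consist of the pairs $k=(\omega,\sigma)$, where $\omega$ is a test with $\Pr(\omega)>0$ and $\sigma\in\Sigma$. Define
\[
T_k=\{(v_e,\lambda,\alpha):\pi_e(\alpha)=\sigma\},\qquad
H_k=\{(v_{e'},\lambda',\alpha):\pi_{e'}(\alpha)\ne\sigma\}.
\]
These sets lie in two different blocks, which we call the first and second block of the test. Let $\chi_k(S)=1$ if $S$ meets $T_k$ and misses $H_k$, and let $\chi_k(S)=0$ otherwise. We first analyze the function $f(S)=\sum_{k=(\omega,\sigma)}\Pr(\omega)\chi_k(S)$, and then approximate it by a sum of ratios.

\emph{The gap.} For feasible $S$, the value $f(S)$ is the sum of the probabilities of two events:
\begin{enumerate}
\item[(a)] the first block is labeled and the second is empty;
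\item[(b)] the two blocks have labels $\alpha$ and $\alpha'$ with $\pi_e(\alpha)=\pi_{e'}(\alpha')$.
\end{enumerate}
If a labeling satisfies all edges, then using it at every level gives $f(S)=1$.

Suppose instead that every labeling satisfies at most a $\delta$ fraction of the edges, and let $S$ be feasible. For $u\in U$, let $\phi_u(\lambda)$ be the fraction of edges $e$ at $u$ for which block $(v_e,\lambda)$ is labeled. Given $u_e=u$, the edges $e$ and $e'$ are independent and uniform among the edges at $u$. So (a) has conditional probability $\E[\phi_u(\lambda)(1-\phi_u(\lambda'))]$, which is at most $1/4+\varepsilon/3$ by Lemma~\ref{lem:levels}.

To bound (b), fix $\lambda$ and $\lambda'$. Give each $v\in V$ the label of block $(v,\lambda)$. For each $u\in U$, choose a random edge $e'$ at $u$, and give $u$ the image under $\pi_{e'}$ of the label of block $(v_{e'},\lambda')$. Use an arbitrary label where a block is empty. The expected fraction of satisfied edges is at least the conditional probability of (b), which is therefore at most $\delta$. Altogether, $f(S)\le1/4+2\varepsilon/3$.

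\emph{The ratios.} Let $\eta=\varepsilon/(9|\Sigma|)$. Let $\zeta=\eta/n$ for restriction (i), and $\zeta=0$ for restriction (ii). Define a ratio $g_k$ by $b_{k0}=1$ and
\[
(a_{ki},b_{ki})=
\begin{cases}
(1,\ \eta)&\text{if } i\in T_k,\\
(\eta^{2(\lambda-\lambda'-1)},\ 1/\eta)&\text{if } i\in H_k,\\
(\zeta,\ \eta\zeta)&\text{otherwise.}
\end{cases}
\]
A feasible set $S$ has at most one element in each of $T_k$ and $H_k$. If it meets $H_k$, then $g_k(S)\le(2+\eta)\eta$. If it meets neither set, then $g_k(S)\le\eta$. If it meets only $T_k$, then $1/(1+2\eta)\le g_k(S)\le1+\eta$. Thus $|g_k-\chi_k|\le3\eta$ on $\F$.

In particular, the left side of \eqref{eq:HGP} for $g_k$ is at most $4$. At least one element of every feasible pair lies outside $H_k$, so the right side is at least $1/\eta>4$. By Proposition~\ref{prop:HGP}, $g_k$ is submodular over $\F$.

Let $h_k=\Pr(\omega)g_k$. Then $\sum_kh_k$ differs from $f$ by at most $3\eta|\Sigma|=\varepsilon/3$ on $\F$, which gives the stated gap. The instance has polynomial size because $D$ and $|\Sigma|$ are constants. If $\zeta>0$, then (i) holds. If $\zeta=0$, then each ratio involves at most $2|\Sigma|$ variables. In that case (ii) holds with $\rho_i=\eta^{-2\lambda_i}$, where $\lambda_i$ is the level of $i$, and $p_k=\Pr(\omega)\eta^{2\lambda-1}$.
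\end{proof}

\section{A matching algorithm for every matroid}\label{sec:alg}

\begin{theorem}\label{thm:alg}
Under \textbf{A1}--\textbf{A3}, Algorithm~\ref{alg:round} runs in polynomial time and returns a random set $R\in\F$ with $\E\bigl[\sum_{k\in M}h_k(R)\bigr]\ge\OPT/4$.
\end{theorem}

\begin{algorithm}[h]
\caption{Rounding for sums of submodular ratios}\label{alg:round}
\begin{enumerate}
\item[\emph{Step 1.}] For each $k\in M$, compute the concave function $\hat h_k$ of Section~\ref{sec:structure}.
\item[\emph{Step 2.}] Find $x\in\Pol$ maximizing $\sum_k\hat h_k(x)$ by linear programming.
\item[\emph{Step 3.}] Round $x$ to a set $S\in\F$ by Proposition~\ref{prop:swap}.
\item[\emph{Step 4.}] Keep each element of $S$ independently with probability $1/2$. Return the kept set $R$.
\end{enumerate}
\end{algorithm}

Rounding a linear program with the help of a multilinear function goes back to Ageev and Sviridenko \cite{AS}. Feige, Mirrokni and Vondr\'ak \cite{FMV} showed that a uniformly random subset gives the factor $1/4$ in unconstrained submodular maximization. Step~4 alone can lose this factor, so the task is to show that Step~3 causes no further loss in the worst case.

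\subsection{The structure of a single ratio}\label{sec:structure}

Fix a ratio $h$ that is submodular over $\F$, and restrict the matroid to the elements with $b_i>0$. All coefficients defined below are zero on the other elements.

Suppose first that the rank is at least three. Let $j_1$ minimize $r_i$, and let $j_2$ minimize $r_i$ among the elements outside $\spn(\{j_1\})$. Define
\[
L=\spn(\{j_1,j_2\}),\qquad
\G=\{T\subseteq N\setminus L:\ T+j_1+j_2\in\F\},\qquad
\theta=\max_{T\in\G}h(T).
\]
The family $\G$ is the matroid obtained by contracting $L$. The union of a member of $\G$ with any feasible subset of $L$ is therefore feasible. If the rank is at most two, put $L=N$, $\G=\{\emptyset\}$ and $\theta=0$. In both cases, let $T^*\in\G$ attain $\theta$, and let
\[
H=\{j:\ r_j<\theta\}.
\]
Part (i) of the next lemma is a matroid counterpart of the near-monotonicity result \cite[Proposition 2]{HGP}.

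\begin{lemma}\label{lem:structure}
The following statements hold.
\begin{enumerate}
\item[(i)] A feasible set contains at most one element of $H$. If $\theta>0$, then $r_{j_2}\ge\theta$ and $H\subseteq\spn(\{j_1\})$.
\item[(ii)] If $l\notin L$, then $h(l)\le\theta$, and $r_l\ge h(i)$ for every $i\in L$.
\item[(iii)] Every $S\in\F$ has a subset $S_1\in\G$ with $|S\setminus S_1|\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
All claims are trivial if the rank is at most two, so assume that it is larger.

(i) Inequality \eqref{eq:max} for $T^*$, $j_1$ and $j_2$ gives $\theta\le r_{j_2}$. By the choice of $j_2$, the set $H$ lies in $\spn(\{j_1\})$, which has rank one.

(ii) We have $\{l\}\in\G$, so $h(l)\le\theta$. For $i\in L$, there is $j\in\{j_1,j_2\}$ such that $\{i,j\}$ is a basis of $L$. Then $\{i,j,l\}\in\F$ and $r_j\le r_l$. Inequality \eqref{eq:max} for $\{i\}$, $j$ and $l$ gives $h(i)\le r_l$.

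(iii) By the augmentation property, $\{j_1,j_2\}$ can be extended by elements of $S$ to a feasible set of size at least $|S|$. Let $S_1$ consist of the added elements.
\end{proof}

We now define $\hat h$. Dividing numerator and denominator by $b_0$, we may assume that $b_0=1$. If $\theta>0$, we carry out the construction for $h/\theta$ and multiply the result by $\theta$. So we may also assume that $\theta\in\{0,1\}$. Let
\[
w_i=(h(i)-\theta)^+\quad(i\notin H),\qquad w_j=h(j)\quad(j\in H).
\]
If $\theta=0$, then $H=\emptyset$, and we set $\hat h(x)=w(x)$. If $\theta=1$, let
\[
q_i=\min\{h(i),1\},\quad c_i=\min\{a_i-b_i,1\}\quad(i\notin H),\qquad
q_j=c_j=0,\quad \nu_j=\frac1{1+b_j}\quad(j\in H).
\]
Put $t(x)=1-\sum_{j\in H}(1-\nu_j)x_j$, and set
\begin{equation}\label{eq:hhat}
\hat h(x)=w(x)+\min\Bigl\{\,q(x),\ \ \frac{q(x)+c(x)}4+\frac32\,t(x),\ \ \frac32\bigl(1+t(x)\bigr)\Bigr\}.
\end{equation}
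Here $t$ estimates the share of the value that survives when an element of $H$ is chosen.

We record three facts for $\theta=1$. First, for $i\notin H$,
\begin{equation}\label{eq:coef}
0\le c_i\le q_i=\frac{b_i+c_i}{1+b_i},\qquad a_i=b_i+c_i+(1+b_i)w_i .
\end{equation}
Second, $h(T)\le1$ is equivalent to $a(T)-b(T)\le1$. Together with subadditivity, this gives
\begin{equation}\label{eq:small}
c(T)=a(T)-b(T)\le h(T)\le q(T)\qquad\text{if $T\cap H=\emptyset$ and $h(T)\le1$.}
\end{equation}
In particular, $c(T)\le1$ for $T\in\G$. Third, parts (iii) and (i) of Lemma~\ref{lem:structure} now give
\begin{equation}\label{eq:range}
c(x)\le3\quad\text{and}\quad t(x)\ge0\qquad\text{for all }x\in\Pol .
\end{equation}

\subsection{Validity of the relaxation}

The second term in \eqref{eq:hhat} rests on the following lemma. It limits how much value can be added to an element of $H$.

\begin{lemma}\label{lem:piece}
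Let $\theta=1$ and $j\in H$. Suppose that $T\in\G$, or that $T=\{i\}$ with $i\in L\setminus\{j\}$ and $\{i,j\}\in\F$. Then
\[
h(T+j)-h(j)\le w(T)+\frac{q(T)+c(T)}4+\frac34\,\nu_j .
\]
\end{lemma}

\begin{proof}
We may assume that $T\ne\emptyset$. By Lemma~\ref{lem:structure}(i), $T\cap H=\emptyset$. Write
\[
r=r_j<1,\qquad \nu=\nu_j,\qquad u=b(T),\qquad \mu=h(T),\qquad g=h(T+j)-h(j).
\]
Since $h(j)=r(1-\nu)$, we have
\begin{equation}\label{eq:gy}
h(T+j)-r=g-r\nu .
\end{equation}
Let $B=B_{T^*}\ge1$. If $T=\{i\}\subseteq L$, then $T^*+i+j\in\F$, and \eqref{eq:HGP2} gives
\begin{equation}\label{eq:star}
r_i-1\ge(1-r)\,\frac{B+b_i}{B+b_j}.
\end{equation}

\emph{Case 1: $\mu\le1$.} We first show that
\begin{equation}\label{eq:key}
h(T+j)-r\le\mu/u .
\end{equation}
Note that $a(T)/u=\mu+\mu/u$. If $T\in\G$, then $T+j+j_2\in\F$ and $\mu\le1\le r_{j_2}\le a(T)/u$. Hence $h(T+j_2)\ge\mu$, and \eqref{eq:HGP} gives
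\[
h(T+j)-r\le r_{j_2}-h(T+j_2)\le a(T)/u-\mu=\mu/u .
\]
If $T=\{i\}\subseteq L$, then \eqref{eq:avg} and \eqref{eq:star} give
\[
h(T+j)-r=\frac{1+b_i}{1+b_i+b_j}(\mu-r)\le\frac{B+b_i}{B+b_i+b_j}(1-r)\le r_i-1\le r_i-\mu=\mu/u .
\]
This proves \eqref{eq:key}.

Let $\gamma=c(T)$. By \eqref{eq:small}, we have $\gamma\le\mu\le q(T)$ and $a(T)=u+\gamma$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
g\le\frac{\mu+\gamma}4+\frac34\,\nu .
\end{equation}
Subadditivity gives $g\le\mu$, so \eqref{eq:goal} holds if $g\le\nu$. Assume that $g>\nu$. Then \eqref{eq:gy} gives $h(T+j)\ge r+(1-r)g$. With $\bar u=(1-r)u$, inequality \eqref{eq:key} yields $\bar ug\le\mu$.

From $(1+b_j+u)\,h(T+j)=a(T)+a_j$ we obtain
\[
g/\nu=a(T)-u\,h(T+j)\le a(T)-ur-\bar ug .
\]
We bound the right side in two ways. Substituting $a(T)=u+\gamma$ gives $g/\nu\le\gamma+\bar u(1-g)$. Substituting $a(T)=\mu+u\mu$ and using $\mu-r\le(1-r)\mu$ gives $g/\nu\le\mu+\bar u(\mu-g)$. Multiply both inequalities by $g$, and use $\bar ug\le\mu$ and $g\le\mu\le1$. The result is
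\[
g^2\le\nu\bigl(\gamma g+\mu(1-g)\bigr)\qquad\text{and}\qquad g^2\le\nu\mu^2 .
\]

If $g\ge1/4$, then $\gamma g+\mu(1-g)\le\frac14\gamma+\frac34\mu\le\frac34(\mu+\gamma)$. The first bound and the AM--GM inequality give
\[
g\le\sqrt{\tfrac34\,\nu(\mu+\gamma)}\le\frac{\mu+\gamma}4+\frac34\,\nu .
\]
If $g<1/4$, then the AM--GM inequality and the second bound give
\[
\frac\mu8+\frac\mu8+\frac34\,\nu\ge\Bigl(\frac{81}{256}\,\nu\mu^2\Bigr)^{1/3}\ge\Bigl(\frac{81}{256}\,g^2\Bigr)^{1/3}\ge g .
\]
Thus \eqref{eq:goal} holds.

\emph{Case 2: $\mu>1$.} Now $T\notin\G$, so $T=\{i\}\subseteq L$, with $q_i=c_i=1$ and $w_i=\mu-1>0$. Let $s=\nu b_i$. By \eqref{eq:gy} and \eqref{eq:avg},
\[
g=r\nu+\frac{\nu+s}{1+s}\,(1+w_i-r)=w_i+\nu+(1-\nu)\,\frac{(1-r)s-w_i}{1+s}.
\]
It suffices to show that the last fraction is at most $1/2$, since then $g\le w_i+\frac12+\frac12\nu$. This is clear if $s\le1$.

Let $s>1$, so that $b_i>b_j$. By Lemma~\ref{lem:structure}(ii), $r_l\ge1+w_i$ for all $l\in T^*$. Hence $1=a(T^*)-b(T^*)\ge w_i\,b(T^*)$, that is, $B\le1+1/w_i$. Because $b_i>b_j$, the right side of \eqref{eq:star} decreases in $B$. Therefore
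\[
r_i-1\ge(1-r)\,\frac{1+(1+b_i)w_i}{1+w_i/\nu}.
\]
By \eqref{eq:coef}, the numerator equals $a_i-b_i=b_i(r_i-1)>0$. Cancelling $r_i-1$ gives $(1-r)b_i\le1+w_i/\nu$, that is, $(1-r)s-w_i\le\nu\le1$. Since $1+s>2$, the fraction is at most $1/2$.
\end{proof}

\begin{proposition}\label{prop:upper}
$h(S)\le\hat h(S)$ for every $S\in\F$.
\end{proposition}

\begin{proof}
By subadditivity, $h(S)\le\sum_{i\in S}h(i)$. This settles the case $\theta=0$. For $\theta=1$, it gives $h(S)\le w(S)+q(S)$, which is the bound by the first term of \eqref{eq:hhat}. By \eqref{eq:coef}, and because $a_j\le b_j$ for $j\in H$, we also have
\begin{equation}\label{eq:trunc}
h(S)-w(S)\le\frac{b(S)+c(S)}{1+b(S)} .
\end{equation}

Suppose that $S\cap H=\emptyset$, so that $t(S)=1$. The right side of \eqref{eq:trunc} is at most $\max\{1,c(S)\}$. Since $c(S)\le3$ and $c(S)\le q(S)$,
\[
\max\{1,c(S)\}\le\frac{c(S)}2+\frac32\le\min\Bigl\{\frac{q(S)+c(S)}4+\frac32,\ 3\Bigr\}.
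\]

Suppose now that $S\cap H=\{j\}$, so that $t(S)=\nu_j$. Take $S_1$ from Lemma~\ref{lem:structure}(iii). As $j\in L$, the set $S$ is the disjoint union of $S_1$, $\{j\}$ and a set $S_2$ with $|S_2|\le1$. Thus $c(S)\le2$, and \eqref{eq:trunc} gives $h(S)-w(S)\le1+\nu_j$, which is less than the third term. For the second term, submodularity over $\F$ gives
\[
h(S)-h(j)\le\bigl(h(S_1+j)-h(j)\bigr)+\bigl(h(S_2+j)-h(j)\bigr).
\]
Lemma~\ref{lem:piece} applies to $S_1$. It also applies to $S_2$, which is either a member of $\G$ or a singleton in $L$. Since $w_j=h(j)$, we obtain $h(S)\le w(S)+\frac14(q(S)+c(S))+\frac32\nu_j$.
\end{proof}

\subsection{The rounding loses at most a factor of four}

\begin{proposition}\label{prop:round}
Let $x\in\Pol$ be arbitrary, and obtain $R$ from $x$ by Steps 3 and 4 of Algorithm~\ref{alg:round}. Then $\E[h(R)]\ge\hat h(x)/4$.
\end{proposition}

\begin{proof}
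We write $h=(h-\theta)^++\min\{h,\theta\}$ and treat the two parts separately.

\emph{The part above $\theta$.} Fix the set $S$ from Step~3, and let $i\in S\setminus H$ have $w_i>0$. By Lemma~\ref{lem:structure}(ii), $i\in L$. Since $|S\cap L|\le2$, the event $R\cap L=\{i\}$ has probability at least $1/4$. On this event, every other element $l$ of $R$ has $r_l\ge h(i)$, so $h(R)\ge h(i)=\theta+w_i$. These events are disjoint for different $i$. Averaging over $S$ gives
\begin{equation}\label{eq:above}
\E\bigl[(h(R)-\theta)^+\bigr]\ge\frac14\sum_{i\notin H}w_ix_i .
\end{equation}
This proves the proposition if $\theta=0$. From now on, let $\theta=1$.

\emph{A multilinear minorant of the part below $\theta$.} Let $\tau$ be an exponential random variable with mean one. For $i\notin H$, put $\xi_i(\tau)=1-(1-c_i)\ee^{-\tau b_i}\in[0,1]$, and define
\[
\Psi(y)=1-\E_\tau\prod_{i\notin H}\bigl(1-y_i\xi_i(\tau)\bigr).
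\]
If $T\cap H=\emptyset$, then
\[
\Psi(T)=1-\frac{\prod_{i\in T}(1-c_i)}{1+b(T)}\le\frac{b(T)+c(T)}{1+b(T)}\le h(T),
\]
and also $0\le\Psi(T)\le1$. We claim that every $R\in\F$ satisfies
\begin{equation}\label{eq:minorant}
\min\{h(R),1\}\ge\tfrac12\,w(R\cap H)+t(R)\Psi(R).
\end{equation}
The case $R\cap H=\emptyset$ has just been shown. Otherwise $R=T+j$ with $j\in H$ and $T\cap H=\emptyset$. Let $z=1-h(j)\in(0,1]$. Since $a(T)\ge b(T)$,
\[
h(R)-h(j)=\frac{a(T)-h(j)\,b(T)}{1+b_j+b(T)}\ge\frac{z\,a(T)}{(1+b_j)(1+b(T))}\ge z\nu_j\Psi(T).
\]
Next, $1+b_j-a_j=z/\nu_j\ge1$, so $1+b(T)+b_j\le(z/\nu_j)(1+b(T)+a_j)$. Hence
\[
h(R)\ge\frac{\nu_j}z\cdot\frac{a(T)+a_j}{1+b(T)+a_j}\ge\frac{\nu_j}z\min\{h(T),1\}\ge\frac{\nu_j}z\,\Psi(T).
\]
Thus $h(j)+z\nu_j\Psi(T)$ and $(\nu_j/z)\Psi(T)$ are both lower bounds for $h(R)$, and both are at most $1$. Their average is at least $\frac12h(j)+\nu_j\Psi(T)$, because $z+1/z\ge2$. This proves \eqref{eq:minorant}.

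Let $\Phi(y)=t(y/2)\Psi(y/2)$. The two factors depend on disjoint sets of variables, so $\Phi$ is multilinear and $\E[t(R)\Psi(R)\mid S]=\Phi(S)$. The first factor is affine and nonincreasing, and it is positive on $\Pol$ by \eqref{eq:range}. On the unit cube, the second factor is nondecreasing and has nonpositive mixed second derivatives. Hence all mixed second derivatives of $\Phi$ are nonpositive on $\Pol$. Proposition~\ref{prop:swap} and \eqref{eq:minorant} give
\begin{equation}\label{eq:below}
\E\bigl[\min\{h(R),1\}\bigr]\ge\frac14\sum_{j\in H}w_jx_j+\Phi(x).
\end{equation}
By \eqref{eq:above} and \eqref{eq:below}, it remains to show that $4\Phi(x)$ is at least the minimum in \eqref{eq:hhat}.

\emph{The value of the minorant.} Write $q=q(x)$, $c=c(x)$ and $t=t(x)$. By \eqref{eq:coef}, $q\ge c$. The function $\xi(\tau)=\sum_{i\notin H}x_i\xi_i(\tau)$ is concave and nondecreasing, with $\xi(0)=c$ and $\E[\xi(\tau)]=q$. The affine function $\ell(\tau)=c+(q-c)\tau$ has the same value at zero and the same mean. So there is $\tau_0$ such that $\xi\ge\ell$ on $[0,\tau_0]$ and $\xi\le\ell$ on $[\tau_0,\infty)$. By convexity of the exponential and monotonicity of $\xi$,
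\[
\ee^{-\ell/2}-\ee^{-\xi/2}\ge\tfrac12\,\ee^{-\xi/2}(\xi-\ell)\ge\tfrac12\,\ee^{-\xi(\tau_0)/2}(\xi-\ell).
\]
The right side has mean zero. Therefore
\[
1-\Psi(x/2)\le\E\bigl[\ee^{-\xi(\tau)/2}\bigr]\le\E\bigl[\ee^{-\ell(\tau)/2}\bigr]=\frac{\ee^{-c/2}}{1+(q-c)/2}.
\]
Since $c\le3$ by \eqref{eq:range},
\[
\ee^{c/2}\Bigl(1-\frac c6\Bigr)\ge\Bigl(1+\frac c2+\frac{c^2}8+\frac{c^3}{48}\Bigr)\Bigl(1-\frac c6\Bigr)
=1+\frac c3+\frac{c^2}{24}-\frac{c^4}{288}\ge1+\frac c3 .
\]
Put $\kappa=(q-c)/2+c/3$ and $\sigma=q/(1+\kappa)$. The last two displays give $1-\Psi(x/2)\le(1-c/6)/(1+\kappa)$, which is equivalent to $\Psi(x/2)\ge\sigma/2$. As $t(x/2)=(1+t)/2$,
\[
4\Phi(x)\ge\sigma(1+t)=q-\sigma(\kappa-t).
\]
If $t\ge\kappa$, this is at least $q$. If $\sigma\ge3/2$, it is at least $\frac32(1+t)$. In the remaining case, it is at least $q-\frac32(\kappa-t)=\frac14(q+c)+\frac32t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
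Computing $\theta$ means maximizing one ratio over a matroid, which takes polynomial time by parametric search with the greedy algorithm \cite{Megiddo}. Step~2 is a linear program over $\Pol$ with $m$ additional variables and at most $3m$ additional constraints. The output is a subset of $S$ and hence feasible. By Proposition~\ref{prop:upper}, the point $x$ from Step~2 satisfies $\sum_k\hat h_k(x)\ge\OPT$. Summing Proposition~\ref{prop:round} over $k\in M$ completes the proof.
\end{proof}

\section{Application to assortment optimization}\label{sec:app}

In the mixed multinomial logit model, product $i$ earns revenue $\rho_i\ge0$. Customer segment $k$ has probability $p_k>0$, preference weights $v_{ki}\ge0$, and no-purchase weight $v_{k0}>0$. The firm solves
\begin{equation}\label{eq:mmnl}
\max_{S\in\F}\ \sum_{k\in M}p_k\,\mathrm{Rev}_k(S),\qquad\text{where}\quad
\mathrm{Rev}_k(S)=\frac{\sum_{i\in S}\rho_iv_{ki}}{v_{k0}+\sum_{i\in S}v_{ki}} .
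\end{equation}
A multiple-choice constraint allows at most one variant from each product family.

\subsection{Segments that ignore some products}

A weight $v_{ki}=0$ means that segment $k$ never considers product $i$. Problem \eqref{eq:mmnl} satisfies \textbf{A1}, and after scaling the numbers $p_k$ it includes the instances of Theorem~\ref{thm:hard}(ii). Our two theorems therefore give the following result.

\begin{corollary}\label{cor:mmnl}
Let $\F$ be a matroid and let each $\mathrm{Rev}_k$ be submodular over $\F$, with zero weights allowed. Then \eqref{eq:mmnl} has a randomized polynomial-time $1/4$-approximation. For every $\varepsilon>0$, it is \np-hard to approximate within $1/4+\varepsilon$. This holds even for a multiple-choice constraint and segments that each consider a number of products bounded in terms of $\varepsilon$.
\end{corollary}

\subsection{Positive preference weights}

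The assortment model in \cite{HGP} has $v_{ki}>0$ throughout. The quotients $r_i$ of $\mathrm{Rev}_k$ then equal $\rho_i$ for every product and every segment, so one truncation level serves all segments. This changes the threshold.

\begin{proposition}\label{prop:positive}
Let $\F$ be a matroid, let each $\mathrm{Rev}_k$ be submodular over $\F$, and let all $v_{ki}$ be positive. For every fixed $\varepsilon>0$, problem \eqref{eq:mmnl} has a randomized polynomial-time $(1-1/\ee-\varepsilon)$-approximation, and it is \np-hard to approximate within $1-1/\ee+\varepsilon$.
\end{proposition}

\begin{proof}
Let $O$ be optimal. We may assume that $|O|\ge2$, since smaller sets can be enumerated. By trying all feasible pairs, we may also assume that we know the two products $i,j\in O$ with the smallest revenues, say $\rho_i\le\rho_j$. By \eqref{eq:max}, $\mathrm{Rev}_k(O\setminus\{i,j\})\le\rho_j$ for every $k$. By \eqref{eq:avg}, it follows that $\mathrm{Rev}_k(O)\le\rho_j$.

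Let $N'=\{l\notin\{i,j\}:\rho_l\ge\rho_j\}$. For every $T\subseteq N'$, feasible or not, define
\[
f_k(T)=\min\{\rho_j,\mathrm{Rev}_k(T+i+j)\}
=\rho_j-\frac{\bigl(\rho_jv_{k0}+(\rho_j-\rho_i)v_{ki}-\sum_{l\in T}(\rho_l-\rho_j)v_{kl}\bigr)^+}{v_{k0}+v_{ki}+v_{kj}+\sum_{l\in T}v_{kl}} .
\]
The numerator and the reciprocal of the denominator are nonnegative, nonincreasing and supermodular in $T$. These three properties are preserved under products. So $f_k$ is nonnegative, monotone and submodular over all of $2^{N'}$.

Such functions can be maximized over a matroid within $1-1/\ee-\varepsilon$ in expectation \cite{CCPV}. Apply this to $\sum_kp_kf_k$ over the matroid $\{T\subseteq N':T+i+j\in\F\}$, and add $i$ and $j$ to the result. The guarantee follows because $f_k(T)\le\mathrm{Rev}_k(T+i+j)$, with equality at $T=O\setminus\{i,j\}$.

The lower bound is the standard encoding of maximum coverage, which is \np-hard to approximate within any constant above $1-1/\ee$ \cite{Feige}. Use one product for each set and one equally likely segment for each point, with $\rho_i=v_{k0}=1$. Put $v_{ki}=1/\eta$ if set $i$ contains point $k$, and $v_{ki}=\eta/n$ otherwise. Each $\mathrm{Rev}_k$ satisfies \eqref{eq:HGP} and is within $\eta$ of the indicator that $k$ is covered. Taking $\eta=\varepsilon/(4m)$ completes the reduction.
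\end{proof}

Replacing the zero weights in the hard instances of Corollary~\ref{cor:mmnl} by tiny positive ones barely changes the revenues, but it destroys their exact submodularity. Proposition~\ref{prop:positive} thus depends on \textbf{A3} holding exactly.

\section{Conclusion}\label{sec:concl}

When each ratio is submodular over the independent sets of a matroid, the factor $1/4$ is attainable in expectation, and any larger constant is \np-hard to attain over the class of all matroids. Better guarantees need a further hypothesis, such as the common revenues and positive weights of Proposition~\ref{prop:positive}.

Our lower bound does not cover a single cardinality constraint or monotone ratios. We do not know whether $1-1/\ee$ is attainable for every matroid when each ratio is monotone only over $\F$. We also do not know whether a deterministic algorithm can attain the factor $1/4$ exactly.

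\end{document}
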